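# Generic $(L_r,L_r,1)$-decompositions, Hall's condition, and blind source separation with few sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when sums of exponentials with shared poles can be separated from fewer mixtures than sources. The sharing pattern is fixed, each source has at least two poles, and the amplitudes and mixing matrix are generic. Uniqueness is asked among all separations into exponential sums with no more sources and no more terms, given a sufficiently long observation. A Hall-type condition on the pattern is necessary for any number of sensors. We show that, for large classes of patterns, it is also sufficient with a number of sensors independent of the number of sources. If every pole belongs to at most two sources, five sensors suffice, and four do not in general. If every pole belongs to at most $m\geqslant3$ sources, then $8(m-1)^d$ sensors suffice whenever the pole counts of the sources satisfy $2L_{\max}\leqslant\lfloor L_{\min}/m\rfloor^d$. This bound is optimal up to a factor of 16. The results also characterize generic uniqueness of the associated $(L_r,L_r,1)$-decompositions among those with full column rank dictionaries, no more terms, and no larger sum of ranks.

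**Key words.** tensor decompositions, blind source separation, sparse component analysis, Hall's condition, rigidity

**AMS subject classifications.** 15A69, 15A23, 05C70, 52C25

## 1. Introduction.

When $K$ sensors record mixtures of $R$ sums of exponentials, the Hankel matrices of the recordings form a tensor

$$\mathcal T=\sum_{r=1}^R H_r\otimes\boldsymbol m_r,\qquad H_r=\sum_{n=1}^N\xi_{rn}\boldsymbol a_n\boldsymbol b_n^\top .\tag{1.1}$$

Here $\boldsymbol m_r$ is the $r$th column of the mixing matrix $M\in\mathbb C^{K\times R}$, and $\xi_{rn}$ is the amplitude of pole $n$ in source $r$. For long recordings, the matrices $A=[\boldsymbol a_n]$ and $B=[\boldsymbol b_n]$ have full column rank. Then (1.1) is an $(L_r,L_r,1)$-decomposition in which $L_r$ counts the poles of source $r$ [6]. Govindarajan, Epperly, and De Lathauwer [13] call $(A,B,M,\Xi)$ a dictionary representation. They link its uniqueness to that of the sparse factorization $C=M\Xi$.

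If $M$ has full column rank, a necessary and sufficient condition for uniqueness is known [6, Theorem 2.4]. For $K<R$, the main theorem of [13] gives a sufficient condition called richness. It requires small groups of sources that, between them, hold more poles exclusively than the group has members. Many patterns have no such group. An example is a cubic graph of large girth, with a source at each vertex and a shared pole on each edge.

This leaves a basic question open: which pole-sharing patterns cease to be separable when there are fewer sensors than sources? We show that, for generic values and under the hypotheses below, none do, once $K$ exceeds a constant.

**1.1. Contributions.** We compare a generic factorization with every factorization that has no more terms and no larger sum of ranks. The competing rank profile may be incomparable with the true one. No assumption is made on the competitor's support, column sparsity, Kruskal rank, or non-degeneracy.

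Suppose that every source has at least two poles and that no pole lies in more than $m$ sources. The relevant condition is:

> Any $k\geqslant1$ sources have, between them, at least $k+1$ poles that are absent from any prescribed further source.

Our main results are the following.

1. This condition is necessary for every $K$. For $m\leqslant2$, it is sufficient as soon as $K\geqslant5$ (Theorem 2.7(a)). Five cannot be replaced by four (Example B.1).
2. For $m\geqslant3$, it is sufficient as soon as $K\geqslant8(m-1)^d$, provided $2L_{\max}\leqslant\lfloor L_{\min}/m\rfloor^d$ (Theorem 2.7(b)). For all $m\geqslant3$ and $d\geqslant2$, some such patterns need more than $\frac12(m-1)^d$ sensors (Example B.2).
3. If all sources have the same number $L>m$ of poles, it is sufficient with a number of sensors depending on $m$ alone (Corollary 2.8). No such bound exists for $L=m\geqslant3$ (Example B.3).
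4. For every pattern satisfying the condition, Jacobian ranks determine the least number of sensors to within one (Lemma 2.6).

These results do not formally contain [13, Theorem 2.18], which is deterministic and admits competitors with more terms. As in [13], competing tensor decompositions must have dictionaries of full column rank. In source separation this holds whenever the observation is long enough.

**1.2. Related work.** Our condition is a localized form of the expansion condition of Anandkumar, Hsu, Javanmard, and Kakade [2]. They use it to identify a generic $\Xi$ from its entire row space. The results in [4, 7, 20] likewise assume that $M$ has full column rank. In our setting only a $K$-dimensional subspace of the row space is observed, and $R$ is unbounded.

Uniqueness theorems for overcomplete dictionaries [1, 11, 15, 18] require many columns on each support in a suitable family. Our theorems allow every support to occur only once. The generic results in [8] concern unstructured terms and therefore do not cover shared poles. To our knowledge, no earlier result gives a necessary and sufficient condition for such underdetermined patterns with $K$ independent of $R$.

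Sitharam, Tarifi, and Wang [19] introduced the rigidity viewpoint on dictionary learning, for local uniqueness with known supports. Our passage from local to global uniqueness follows the tangent space method of Connelly [5] and Chiantini and Ottaviani [3]. Unknown supports are handled by comparing varieties, as in [12]. The use of one extra sensor parallels Jordán's theorem that rigidity in one dimension higher implies global rigidity [16]. Section 2.5 uses a tropical degeneration in the spirit of [9, 10]. The main new ingredients are the rigidity bounds of sections 2.5 and 2.6.

**1.3. Outline.** Section 2 states and proves the uniqueness theorems. Section 3 applies them to source separation, and section 4 concludes. Appendix A contains two supporting proofs. Appendix B contains the lower bounds.

**Notation.** We write $[R]=\{1,\dots,R\}$, $\#$ for cardinality, $\operatorname{nnz}$ for the number of nonzero entries, and $\langle\cdot\rangle$ for linear span. A property is *generic* if it holds outside the zero set of a nonzero polynomial. It then also holds for almost all real parameters. Two pairs $(M,\Xi)$ and $(\hat M,\hat\Xi)$ are *equivalent* if $\hat M=M\Pi$ and $\hat\Xi=\Pi^{-1}\Xi$ for a scaled permutation $\Pi$.

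We freely use Hall's marriage theorem. We also use the fact that the rank of a generic matrix with prescribed support is the size of a largest matching in that support.

## 2. Uniqueness conditions for generic decompositions.

**2.1. Uniqueness definitions.**

DEFINITION 2.1 (pattern). *A* pattern *is a matrix $X\in\{0,1\}^{R\times N}$ with $R\geqslant2$, no zero column, and at least two ones in each row. Rows are called sources and columns are called poles. Put*

$$\mathcal P_r=\{n:x_{rn}=1\},\qquad \mathcal S_n=\{r:x_{rn}=1\},\qquad \mathcal P(\mathcal I)=\bigcup_{r\in\mathcal I}\mathcal P_r .$$

*Let $L_r=\#\mathcal P_r$ and $\Lambda=\sum_rL_r$. The space of matrices supported in $X$ is denoted by $\mathbb S(X)$.*

Throughout, $L_{\min}$ and $L_{\max}$ are the extreme values of $L_r$, and $m$ is an upper bound on all $\#\mathcal S_n$.

DEFINITION 2.2 (separability). *Let $K\geqslant2$. A pattern $X$ is* separable with $K$ sensors *if the following holds for generic $(M,\Xi)\in\mathbb C^{K\times R}\times\mathbb S(X)$. Every pair $\hat M\in\mathbb C^{K\times\hat R}$, $\hat\Xi\in\mathbb C^{\hat R\times N}$ with*

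$$\hat M\hat\Xi=M\Xi,\qquad \hat R\leqslant R,\qquad \operatorname{nnz}(\hat\Xi)\leqslant\Lambda\tag{2.1}$$

*is equivalent to $(M,\Xi)$.*

Both inequalities are needed. Without the first, $(C,I_N)$ would always compete. Without the second, $(I_K,C)$ would compete whenever $K\leqslant R$.

**2.2. The Hall condition.**

DEFINITION 2.3. *A pattern satisfies the* Hall condition *if*

$$\#\big(\mathcal P(\mathcal I)\setminus\mathcal P_j\big)\geqslant\#\mathcal I+1\quad\text{for all } j\in[R] \text{ and } \varnothing\neq\mathcal I\subseteq[R]\setminus\{j\}.\tag{H}$$

Equivalently, for every source $j$ and pole $n$, the sources other than $j$ can be matched to poles outside $\mathcal P_j\cup\{n\}$. Thus (H) can be tested by solving $RN$ bipartite matching problems. It implies $\#\mathcal P(\mathcal I)\geqslant\#\mathcal I$ for all $\mathcal I$, so a generic $\Xi$ has full row rank.

The next lemma identifies (H) as the generic form of the criterion in [6]. Its first part is essentially due to [2]. A proof is given in Appendix A.1.

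LEMMA 2.4. *Let $X$ be a pattern.*

*(1) If (H) holds and $\Xi\in\mathbb S(X)$ is generic, then every $\boldsymbol g\in\mathbb C^R$ with at least two nonzero entries satisfies $\operatorname{nnz}(\boldsymbol g^\top\Xi)>L_r$ for all $r$ with $g_r\neq0$.*

*(2) If (H) fails, then for every $K$, every $M$, and every $\Xi$ with support $X$, the product $M\Xi$ has a nonequivalent factorization with $R$ terms and $\operatorname{nnz}(\hat\Xi(r,:))\leqslant L_r$ for all $r$.*

**2.3. From local to global uniqueness.** The differential of $\phi(M,\Xi)=M\Xi$ sends $(\dot M,\dot\Xi)\in\mathbb C^{K\times R}\times\mathbb S(X)$ to $\dot M\Xi+M\dot\Xi$. Its kernel contains the *trivial* elements $(MD,-D\Xi)$ with $D$ diagonal.

DEFINITION 2.5 (rigidity). *A pattern is* rigid with $K$ sensors *if, at a generic point, the kernel of $d\phi$ has dimension $R$.*

It suffices to find one point where the kernel has dimension $R$. Rigidity forces $K\geqslant\#\mathcal S_n$ for all $n$. If the columns of each $M(:,\mathcal S_n)$ are independent, then $\dot M$ determines $\dot\Xi$ in the kernel. The kernel is then isomorphic to the space of solutions $\dot M=[\boldsymbol y_1\ \cdots\ \boldsymbol y_R]$ of

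$$\sum_{r\in\mathcal S_n}\xi_{rn}\boldsymbol y_r\in\langle\boldsymbol m_r:r\in\mathcal S_n\rangle,\qquad n\in[N].\tag{2.2}$$

LEMMA 2.6. *Let $X$ satisfy (H).*

*(1) If $X$ is separable with $K$ sensors, then it is rigid with $K$ sensors.*

*(2) If $X$ is rigid with $K_0$ sensors, then it is separable with every $K>K_0$.*

*Proof.* For (1), a generic fiber of $\phi$ consists of equivalent pairs, so it has dimension $R$. In characteristic zero this is also the generic dimension of the kernel of $d\phi$.

For (2), let $(M,\Xi)$ be generic. Suppose that the first $K_0$ rows of $\dot M\Xi+M\dot\Xi$ vanish. Rigidity gives $\dot\Xi=-D\Xi$ with $D$ diagonal, and hence

$$\dot M\Xi+M\dot\Xi=(\dot M-MD)\Xi .$$

This has two consequences. First, since $\Xi$ has full row rank, $X$ is rigid with $K$ sensors. The closure $V$ of the image of $\phi$ therefore has dimension $(K-1)R+\Lambda$. Second, with $\boldsymbol e_K$ the last unit vector,

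$$\boldsymbol e_K\boldsymbol x^\top\in\operatorname{Im}d\phi\quad\Longrightarrow\quad\boldsymbol x^\top\text{ lies in the row space of }\Xi.\tag{2.3}$$

Only finitely many supports $\hat X$ are allowed by (2.1). Each defines a map $\hat\phi$ whose image has an irreducible closure $\hat V$. A row with $\hat L_s>0$ entries contributes at most $K-1+\hat L_s$ to $\dim\hat V$, and a zero row contributes nothing. Thus $\dim\hat V\leqslant\dim V$. Equality requires $\hat R=R$ and no zero rows.

Remove the following sets from $V$:

- its singular locus;
- the intersections $V\cap\hat V$ with $\hat V\neq V$;
- for each $\hat X$ with $\hat V=V$, the closure of the image of the points where $\operatorname{rank}d\hat\phi<\dim V$.

All of these are proper closed subsets. For the last kind, this is the algebraic form of Sard's theorem [14, Proposition III.10.6]. A generic $C=M\Xi$ avoids them.

Now let $(\hat M,\hat\Xi)$ satisfy (2.1). Then $\hat V=V$ and $\hat R=R$. The images of $d\hat\phi$ and $d\phi$ both equal the tangent space of $V$ at $C$. This space contains $\boldsymbol e_K\hat\Xi(s,:)$ for every $s$, so (2.3) gives $\hat\Xi=G\Xi$ for a square matrix $G$.

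The kernel of $d\hat\phi$ has dimension $R$ and so consists of trivial elements. A relation $\boldsymbol g^\top\hat\Xi=0$ with $\boldsymbol g\neq0$ would give the nontrivial element $(\boldsymbol e_K\boldsymbol g^\top,0)$. Hence $G$ is invertible.

Choose a permutation $\pi$ with $g_{s,\pi(s)}\neq0$ for all $s$. By Lemma 2.4(1), row $s$ of $\hat\Xi$ has at least $L_{\pi(s)}$ nonzero entries. It has strictly more unless row $s$ of $G$ has a single nonzero entry. Since $\operatorname{nnz}(\hat\Xi)\leqslant\Lambda$, the matrix $G$ is a scaled permutation. Finally, $(\hat MG-M)\Xi=0$ gives $\hat MG=M$. ∎

Under (H), every pattern is rigid with $R$ sensors. Indeed, for $M=I_R$, (2.2) says that row $j$ of $\dot M\Xi$ is supported in $\mathcal P_j$, and (H) forces $\dot M$ to be diagonal. If $K_0$ is the least number of sensors giving rigidity, then the least number giving separability is $K_0$ or $K_0+1$. It remains to bound $K_0$ independently of $R$.

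**2.4. The uniqueness results.**

THEOREM 2.7. *Let $X$ be a pattern in which each pole belongs to at most $m$ sources. Assume one of the following:*

*(a) $m\leqslant2$ and $K\geqslant5$;*

*(b) $m\geqslant3$ and $K\geqslant8(m-1)^d$, for a positive integer $d$ with $2L_{\max}\leqslant\lfloor L_{\min}/m\rfloor^d$;*

*(c) $L_{\min}>m$ and $K>(mL_{\max})^{2mL_{\max}}$;*

*(d) $K\geqslant2m$, and there are pairwise disjoint sets $\mathcal O_r\subseteq\mathcal P_r$ with $\mathcal O_r\not\subseteq\mathcal P_j$ for all $j\neq r$.*

*Then $X$ is separable with $K$ sensors if, and only if, it satisfies (H).*

*Proof.* Necessity is Lemma 2.4(2). For sufficiency, Lemma 2.6(2) reduces the claim to rigidity with fewer than $K$ sensors. This is Proposition 2.12 in case (a), Proposition 2.11 in cases (b) and (d), and Proposition A.1 in case (c). ∎

An integer $d$ as in (b) exists whenever $L_{\min}\geqslant2m$, and it is necessarily at least 2. Case (d) retains the sensor count $2m$ of [13]. The bound in (c) is crude and serves only to establish independence of $R$.

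COROLLARY 2.8. *For every $m$ there is a number $f(m)$ such that a pattern with $L_1=\dots=L_R=L>m$ is separable with $K\geqslant f(m)$ sensors if, and only if, it satisfies (H). If $m\geqslant3$ and $L\geqslant2m^2+m$, then $K\geqslant8(m-1)^2$ suffices.*

*Proof.* For $m\leqslant2$ use (a). If $m\geqslant3$ and $L\geqslant2m^2+m$, then $h=\lfloor L/m\rfloor\geqslant2m+1$. Thus $2L<2m(h+1)\leqslant h^2$, and (b) applies with $d=2$. Use (c) for the finitely many remaining $L$. ∎

COROLLARY 2.9. *Assume one of (a)–(d). Let $(M,\Xi)$ be generic, and let $A$ and $B$ be any matrices of full column rank. Consider the decompositions of $\mathcal T$ that have at most $R$ terms, sum of ranks at most $\Lambda$, and a dictionary representation with $\hat A,\hat B$ of full column rank. Up to scaling and reordering, (1.1) is the only one if, and only if, (H) holds.*

*Proof.* Necessity follows from Lemma 2.4(2), keeping $A$ and $B$.

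Assume (H), and let $(\hat A,\hat B,\hat M,\hat\Xi)$ be a competitor. Its sum of ranks is $\operatorname{nnz}(\hat\Xi)$. Delete the columns at which $\hat M\hat\Xi$ vanishes. What remains is a canonical polyadic decomposition of $\mathcal T$. By [13, section 2.4 and Proposition A.2], after permutation and scaling its third factor is $C$. Moreover, the rank-one terms of the two decompositions have the same sum over each class of proportional columns of $C$.

By Theorem 2.7, the remaining pair is equivalent to $(M,\Xi)$. It uses all $\Lambda$ nonzero entries, so the deleted columns of $\hat\Xi$ were zero. Generically, two distinct columns of $C$ are proportional only if both poles belong to one and the same source and to no other. The corresponding columns of $\Xi$ are then proportional in the same ratio. Summing over the classes shows that the matrices $H_r$ agree. ∎

**2.5. Rigidity from matchings.** Assume (H). Give the incidences $(r,n)$ of $X$ nonnegative integer weights $w_{rn}$ such that distinct sets of incidences have distinct total weights. Let $\mu_0$ be the lightest matching of all sources to poles. For each source $j$, let $\mu_j$ be the lightest matching of $[R]\setminus\{j\}$ to poles outside $\mathcal P_j$. Put

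$$\mathcal B_0=\operatorname{Im}\mu_0,\qquad \mathcal B_j=\mathcal P_j\cup\operatorname{Im}\mu_j .$$

The *load* of a pole $n\notin\mathcal B_0$ is the number of sources $j$ with $n\in\mathcal B_j$.

LEMMA 2.10. *If every load is at most $K$, then $X$ is rigid with $K$ sensors.*

*Proof.* Take $M$ generic and $\xi_{rn}=\tau^{w_{rn}}$, and work over $\mathbb C(\tau)$. A trivial kernel at this point implies a trivial kernel generically. Let $F_0$ be the row space of $\Xi$. Let $F_j$ be the sum of $F_0$ and the coordinate subspace on $\mathcal P_j$.

Each minor of $\Xi$ is a signed sum of distinct powers of $\tau$, one for each matching. In particular, $\Xi(:,\mathcal B_0)$ is invertible.

The rows of $\Xi$ other than row $j$, together with the unit vectors on $\mathcal P_j$, form a basis of $F_j$. Among the maximal minors of this basis, the one on $\mathcal B_j$ has strictly the smallest order at $\tau=0$. By Cramer's rule, the entries of $\boldsymbol z\in F_j$ outside $\mathcal B_j$ are combinations of its entries in $\mathcal B_j$, with coefficients vanishing at $0$. Therefore

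$$\boldsymbol z\in F_j\text{ regular at }0\quad\Longrightarrow\quad\operatorname{supp}\boldsymbol z(0)\subseteq\mathcal B_j .\tag{2.4}$$

Suppose that $\dot M\Xi+M\dot\Xi=0$. Subtract an element of $F_0$ from row $j$ of $\dot\Xi$ to obtain $\boldsymbol z_j\in F_j$ vanishing on $\mathcal B_0$. The rows of $\sum_j\boldsymbol m_j\boldsymbol z_j^\top$ lie in $F_0$ and vanish on $\mathcal B_0$, so this matrix is zero.

If some $\boldsymbol z_j\neq0$, multiply all of them by a common power of $\tau$ so that all are regular at $0$ and not all vanish there. By (2.4), each column of $\sum_j\boldsymbol m_j\boldsymbol z_j(0)^\top=0$ is a relation among at most $K$ columns of $M$. Every such relation is trivial, which is a contradiction.

Thus row $j$ of $\dot\Xi$ lies in $F_0$. It is supported in $\mathcal P_j$, and $\Xi([R]\setminus\{j\},\operatorname{Im}\mu_j)$ is invertible, so it is a multiple of row $j$ of $\Xi$. Hence $\dot\Xi=-D\Xi$ with $D$ diagonal, and $\dot M=MD$. ∎

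PROPOSITION 2.11. *Let $X$ satisfy (H). Under the assumptions on $X$ in Theorem 2.7(b), it is rigid with $8(m-1)^d-1$ sensors. Under those in Theorem 2.7(d), it is rigid with $2m-1$ sensors.*

*Proof.* In case (b), put $h=\lfloor L_{\min}/m\rfloor$. Counting incidences gives $\#\mathcal P(\mathcal I)\geqslant h\,\#\mathcal I$. Hall's theorem then gives disjoint sets $\mathcal O_v\subseteq\mathcal P_v$ of size $h$. In case (d), use the given sets. We say that $v$ *owns* the poles in $\mathcal O_v$, and we choose a *home* $b(v)\in\mathcal O_v$.

Give $(v,n)$ cost 0 if $n=b(v)$, cost 1 if $n$ is another pole owned by $v$, and cost 2 otherwise. Number the incidences $i=0,\dots,\Lambda-1$ and use the weights $2^\Lambda\cdot\text{cost}+2^i$. Lightest matchings then have minimum cost, and $\mu_0=b$.

Say that $j$ *displaces* $v\neq j$ if $\mu_j(v)\notin\mathcal O_v$. Let $q$ be the largest number of sources that displace a single source.

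*Step 1: the load in terms of $q$.* Let $n\notin\mathcal B_0$. At most $m$ sources $j$ have $n\in\mathcal P_j$. If $n$ has no owner, at most $mq$ further sources have $n\in\operatorname{Im}\mu_j$.

Suppose that $v$ owns $n$. At most $(m-1)q$ of the matchings $\mu_j$ give $n$ to a source other than $v$. If $\mu_j(v)=n$, then by minimality the home of $v$ is unavailable. Either $b(v)\in\mathcal P_j$, which happens for at most $m-1$ sources $j\neq v$, or $b(v)$ is taken by a displaced source, which happens for at most $(m-1)q$. For $m\geqslant2$, and also when $q=0$, every load is therefore at most

$$2m-1+2(m-1)q.\tag{2.5}$$

*Step 2: displaced sources form a forest.* Fix $j$, and let $v$ be displaced by $j$. By minimality, each pole of $\mathcal O_v$ either lies in $\mathcal P_j$ or equals $\mu_j(u)$ for some $u$. Such a $u$ is also displaced, and we call it a *child* of $v$.

A source $u$ has at most one parent, namely the owner of $\mu_j(u)$. There are no cycles, since giving each source on a cycle the pole of its child would lower the cost.

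In case (d), every displaced source would have a child. This is impossible in a finite forest. So $q=0$, and Lemma 2.10 with (2.5) proves the second claim.

*Step 3: bounding $q$ in case (b).* Fix $v$. A *walk of length $i$* is a sequence

$$v=v_0,n_1,v_1,\dots,n_i,v_i,\qquad n_k\in\mathcal O_{v_{k-1}},\quad v_k\in\mathcal S_{n_k}\setminus\{v_{k-1}\}.$$

Give it mass $h^{-i}$. The walks of length $i$ have total mass at most $(m-1)^i$.

Suppose that $j$ displaces $v$. Start at $v$ and choose an owned pole uniformly at random. If it lies in $\mathcal P_j$, move to $j$ and stop. Otherwise, move to the child matched to it and repeat. By Step 2 the process terminates. It produces walks ending at $j$ whose masses sum to 1.

Each of these walks is determined by its last pole, since it can be retraced through owners and parents. There are thus at most $L_j$ of them. Those of length at least $d$ have total mass at most $L_jh^{-d}\leqslant\frac12$. Hence walks of length less than $d$ that end at $j$ have total mass at least $\frac12$. Summing over $j$ gives

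$$q\leqslant2\sum_{i=1}^{d-1}(m-1)^i.$$

Since $m\geqslant3$ and $d\geqslant2$, the bound (2.5) is at most

$$2m-1+4\sum_{i=2}^d(m-1)^i\leqslant2m-1+8(m-1)^d-4(m-1)^2\leqslant8(m-1)^d-1 .$$

Lemma 2.10 completes the proof. ∎

**2.6. Rigidity for pairwise sharing.** When $m\leqslant2$, a pattern is a multigraph. Sources are vertices, shared poles are edges, and unshared poles are loops.

PROPOSITION 2.12. *If $m\leqslant2$ and (H) holds, then $X$ is rigid with four sensors.*

*Proof.* We use only the case $\#\mathcal I=1$ of (H):

$$\text{for all } u\neq v,\text{ at least two edges at } v \text{ avoid } u.\tag{2.6}$$

Let the entries of $M\in\mathbb C^{4\times R}$ be algebraically independent over $\mathbb Q$. Subspaces of dimensions 1, 2, and 3 will be called points, lines, and planes. For fixed $M$, the dimension of the solution space of (2.2) can only increase when $\Xi$ is specialized. It is therefore enough to find one $\Xi\in\mathbb S(X)$, possibly with additional zeros, for which every solution has $\boldsymbol y_v\in\langle\boldsymbol m_v\rangle$ for all $v$.

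*Step 1: the choice of $\Xi$.* From each class of two or more parallel non-loop edges, keep two and orient them oppositely. Call such a pair a *digon*. Property (2.6) is preserved.

From the non-loop edges that have no parallel edge, remove cycles until a forest $F$ remains. Let $E$ be the set of removed edges, so that all degrees in $E$ are even. Let $\delta(v)$ be the number of digons at $v$ plus half its degree in $E$.

Call $v$ *fixed* if it has a loop or $\delta(v)\geqslant2$. Otherwise, call it *guided* if $\delta(v)=1$ and *free* if $\delta(v)=0$. By (2.6):

- a free vertex has at least three edges in $F$;
- a guided vertex has at least one edge in $F$;
- a guided vertex on a digon has at least two edges in $F$.

Delete the fixed vertices from $F$, and mark two leaves in each resulting component that has an edge. At every vertex $j$, group the edges of $E$ into pairs, with the following requirement. If $u,u'$ are the marked leaves of one component and $ju,ju'\in E$, then these two edges form a pair. Different components constrain different edges at $j$, so this is possible.

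The pairs link up into closed trails, and we orient each trail consistently. Every $v$ now has $\delta(v)$ distinct out-neighbors and $\delta(v)$ distinct in-neighbors. Furthermore,

$$\text{the two marked leaves of a component do not point along } E \text{ to the same vertex.}\tag{2.7}$$

Set $\xi_{vn}=1$ at loops, at both ends of the edges of $F$, and at the tails of oriented edges. Set all other entries to zero. The system (2.2) becomes

$$\boldsymbol y_v\in\langle\boldsymbol m_v\rangle\ \text{ at a loop},\qquad \boldsymbol y_v\in\langle\boldsymbol m_v,\boldsymbol m_u\rangle\ \text{ if } v\to u,\qquad \boldsymbol y_u+\boldsymbol y_v\in\langle\boldsymbol m_u,\boldsymbol m_v\rangle\ \text{ if } uv\in F.$$

*Step 2: moving vertices.* Fix a solution and say that $v$ *moves* if $\ell_v=\langle\boldsymbol m_v,\boldsymbol y_v\rangle$ is a line. Fixed vertices do not move. Suppose that some vertex moves, and let $\mathsf T$ be a component of the restriction of $F$ to the moving vertices. For each edge $uv$ of $\mathsf T$,

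$$\ell_v\subseteq\ell_u+\langle\boldsymbol m_v\rangle .\tag{2.8}$$

In particular, $\ell_u$ and $\ell_v$ meet.

An *anchor* of $v\in\mathsf T$ is an out-neighbor of $v$, or a neighbor in $F$ that does not move. An anchor $u$ forces $\ell_v=\langle\boldsymbol m_v,\boldsymbol m_u\rangle$. So $v$ has at most one anchor, which we denote by $v^+$. Since no edge of $F$ is parallel to another edge, we obtain the following facts.

- All $F$-neighbors of a guided vertex of $\mathsf T$ lie in $\mathsf T$, and a free vertex of $\mathsf T$ has at least two neighbors in $\mathsf T$.
- Consequently $\mathsf T$ has an edge, and each leaf of $\mathsf T$ is guided and points to its anchor along $E$.
- An unanchored vertex of $\mathsf T$ is free, has at least three neighbors in $\mathsf T$, and is not the anchor of any vertex.
- The anchor $v^+$ is not a neighbor of $v$ in $\mathsf T$.

Call $a,b\in\mathsf T$ *partners* if $a^+=b$ and $b^+=a$. Partners are guided and joined by a digon, so each has at least two neighbors in $\mathsf T$.

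*Step 3: anchors coincide.* Let $\mathsf T'$ be a subtree of $\mathsf T$ that contains all neighbors of its unanchored vertices and contains no pair of partners. We claim that all anchored vertices of $\mathsf T'$ have the same anchor.

Say that a subspace is *defined without* a set of vertices if it is defined over the field generated by the entries of the other columns of $M$. We first prove:

$$\text{for each edge } vw \text{ of } \mathsf T',\ \ell_v \text{ is defined without the unanchored vertices on the side of } w.\tag{2.9}$$

This is clear if $v$ is anchored. Otherwise, use induction on the size of the side of $v$, and take two neighbors $a,b\neq w$ of $v$.

The lines $\ell_a$ and $\ell_b$ are distinct. Indeed, if $b$ is unanchored, then $\ell_a$ is defined without $b$ and cannot contain $\boldsymbol m_b$. The same applies with $a$ and $b$ exchanged. If both are anchored, equality would make them partners.

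Both lines are defined without $v$. The planes $\ell_a+\langle\boldsymbol m_v\rangle$ and $\ell_b+\langle\boldsymbol m_v\rangle$ are therefore distinct, since otherwise $\ell_a+\ell_b$ would be a plane containing $\boldsymbol m_v$. By (2.8), their intersection is $\ell_v$. This proves (2.9).

Now let $v$ be unanchored. By (2.9) and the argument just given, the lines of its neighbors are pairwise distinct and defined without $v$. There are at least three of them, and all meet $\ell_v$.

The common transversals of three distinct, nonconcurrent lines lie in a surface defined over the same field. This surface is a quadric if the lines are pairwise skew, and a union of at most two planes otherwise. It cannot contain $\boldsymbol m_v$. So the lines of the neighbors of $v$ pass through one point $p_v$. The line $\ell_v$ meets two of them and is not contained in their plane, so it also passes through $p_v$.

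Adjacent unanchored vertices have distinct lines, and hence have the same point $p_v$. A component of the unanchored vertices contains a vertex with two anchored neighbors. The lines of these neighbors are distinct and are spanned by columns of $M$. Since any four columns are independent, the common point of the component is $\langle\boldsymbol m_j\rangle$ for some $j$.

Let $a$ be an anchored neighbor of a vertex $v$ in this component. Then $j\in\{a,a^+\}$. If $j=a$, then $\ell_v=\langle\boldsymbol m_v,\boldsymbol m_a\rangle$, and (2.8) gives $\ell_a=\ell_v$, which is impossible. Hence $a^+=j$.

Finally, if $a$ and $b$ are adjacent and both anchored, (2.8) gives $\boldsymbol m_{a^+}\in\langle\boldsymbol m_a,\boldsymbol m_b,\boldsymbol m_{b^+}\rangle$. Thus $a^+=b^+$. The claim follows because $\mathsf T'$ is connected.

*Step 4: the contradiction.* Suppose that $\mathsf T$ contains partners. Choose partners $a,b$ and a component of $\mathsf T-a$ not containing $b$, with that component as small as possible. Let $\mathsf T'$ be this component together with $a$, rooted at $a$.

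The tree $\mathsf T'$ contains no pair of partners. Otherwise, one of the two would not have the other as a descendant, and the subtree at one of its children would be a smaller choice. By Step 3, a leaf $u\neq a$ of $\mathsf T'$ has $u^+=a^+=b$. Then $b$ has two in-neighbors and is fixed, although it moves.

So $\mathsf T$ contains no partners, and by Step 3 all its anchors equal one vertex $j$. At least two leaves point to $j$, so $j$ is fixed. Every edge of $F$ leaving $\mathsf T$ ends at an anchor, hence at $j$. Therefore $\mathsf T$ is a whole component of $F$ with the fixed vertices deleted. Both of its marked leaves point to $j$ along $E$, contradicting (2.7). ∎

## 3. Implications for blind source separation.

**3.1. Problem formulation.** Let $z_1,\dots,z_N$ be distinct complex numbers. The sources and observations are

$$s_r(t)=\sum_{n=1}^N\xi_{rn}z_n^t,\qquad y_k(t)=\sum_{r=1}^Rm_{kr}s_r(t),\qquad0\leqslant t<T .$$

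A *recovery* consists of a mixing matrix and sums of exponentials that reproduce the observations. Neither the poles nor the pattern is given. We impose two model assumptions on a recovery:

(I) it has at most $R$ sources and at most $\Lambda$ exponential terms in total;

(II) it has at most $T/2$ distinct poles.

Assumption (II) is the requirement on observation length in [13, Theorem 3.4].

**3.2. Unique recoverability results.**

THEOREM 3.1. *Let the pattern $X$ and the number $K$ satisfy one of (a)–(d) in Theorem 2.7, and let $T\geqslant2N$. For generic $(M,\Xi)$ and arbitrary distinct poles, the true recovery is the only one satisfying (I) and (II), up to scaling and reordering, if, and only if, (H) holds.*

*Proof.* Two recoveries involve at most $T$ distinct poles together, so the corresponding exponentials are linearly independent. Restricting a competitor to the true poles therefore gives a pair satisfying (2.1). Under (H), this pair is equivalent to $(M,\Xi)$. It uses all $\Lambda$ terms, so the competitor has no other poles. If (H) fails, Lemma 2.4(2) gives a different recovery. ∎

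EXAMPLE 3.2. For $m\leqslant2$, delete a vertex $j$ and its edges from the multigraph. If (2.6) holds, any set $\mathcal I$ of remaining vertices touches at least $\#\mathcal I$ edges. Equality holds only when $\mathcal I$ is a union of components that are cycles without loops, where a double edge counts as a cycle. So (H) says that (2.6) holds and that no vertex deletion leaves such a component.

In particular, every simple 3-connected cubic graph with more than four vertices is separable with five sensors. The richness condition of [13] fails for these graphs whenever $\lfloor K/2\rfloor$ is smaller than the girth.

EXAMPLE 3.3. Let $m\geqslant2$. Suppose that every source has at least $2m$ poles and that any two sources share at most one. Counting incidences gives $\#(\mathcal P(\mathcal I)\setminus\mathcal P_j)\geqslant\frac{2m-1}{m}\#\mathcal I>\#\mathcal I$, so (H) holds. Hall's theorem gives disjoint sets $\mathcal O_r$ of size two, which satisfy (d). Thus $2m$ sensors suffice, even if no source has an unshared pole.

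## 4. Conclusions and future work.

For generic values, and under the hypotheses of Theorem 2.7, a bounded number of sensors separates exactly the same patterns as an unlimited number. These patterns are recognized by bipartite matching. The sensor count is optimal for pairwise sharing, and optimal up to an absolute constant in case (b).

We have not characterized separability below these sensor counts, nor decided in general between the two values left by Lemma 2.6. The bound in case (c) can presumably be reduced considerably. Our proofs also give no efficient method for computing the factorization and no estimate of its sensitivity to noise.

## Appendix A. Supporting technical results.

**A.1. Proof of Lemma 2.4.** (1) Let $\mathcal I=\operatorname{supp}\boldsymbol g$, and let $\mathcal Z\subseteq\mathcal P(\mathcal I)$ be the set of poles at which $\boldsymbol g^\top\Xi$ vanishes. We claim that $\#\mathcal Z\leqslant\#\mathcal I-1$.

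Otherwise, the columns of $\Xi(\mathcal I,\mathcal Z)$ are dependent. Take a minimal dependent set of $k$ columns. These columns are nonzero, so $k\geqslant2$. By genericity and Hall's theorem, they are supported on exactly $k-1$ rows, and they have rank $k-1$. Then $\boldsymbol g$ vanishes on those rows, a contradiction.

For $r\in\mathcal I$, condition (H) applied to $\mathcal I\setminus\{r\}$ gives $\#\mathcal P(\mathcal I)\geqslant L_r+\#\mathcal I$. Hence $\operatorname{nnz}(\boldsymbol g^\top\Xi)\geqslant L_r+1$.

(2) If $\boldsymbol g^\top\Xi=0$ for some $\boldsymbol g\neq0$, then all pairs $(M+\boldsymbol y\boldsymbol g^\top,\Xi)$ have the same product. Only finitely many of them are equivalent to $(M,\Xi)$. We may therefore assume that $\Xi$ has full row rank.

Let $j$ and $\mathcal I$ violate (H). There is a nonzero $\boldsymbol g$ supported in $\mathcal I$ such that $\boldsymbol g^\top\Xi$ has at most one nonzero entry outside $\mathcal P_j$.

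If $\boldsymbol g^\top\Xi$ has a nonzero entry in $\mathcal P_j$, add a multiple of it to row $j$ so that this entry cancels. Otherwise, $\boldsymbol g^\top\Xi$ has exactly one nonzero entry. Since all $L_r\geqslant2$, the vector $\boldsymbol g$ then has at least two nonzero entries, and we replace one of the corresponding rows by $\boldsymbol g^\top\Xi$.

In both cases we obtain $\hat\Xi=G\Xi$, where $G$ is invertible and not a scaled permutation, and no row has more nonzero entries than before. The pair $(MG^{-1},G\Xi)$ is the required factorization. ∎

**A.2. Supporting result for Theorem 2.7(c).**

PROPOSITION A.1. *If (H) holds and $L_{\min}>m$, then $X$ is rigid with $(mL)^{2mL}$ sensors, where $L=L_{\max}$.*

*Proof.* Join two sources if they share a pole. Balls of radius $2mL$ in this graph have at most $(mL)^{2mL}$ vertices. With that many colors, a greedy coloring places sources of equal color at distance greater than $2mL$. Let $\boldsymbol m_r$ be the unit vector of the color of $r$, and let $\Xi$ be generic.

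Let $\mathcal A$ be a nonempty color class. We claim that the sources outside $\mathcal A$ can be matched to poles outside $\mathcal P(\mathcal A)$. It suffices to check Hall's inequality for connected sets $\mathcal I$ disjoint from $\mathcal A$. Let $k$ be the number of members of $\mathcal A$ adjacent to $\mathcal I$.

If $k\leqslant1$, the inequality follows from (H). If $k\geqslant2$, then $\mathcal I$ contains vertices at each distance $1,\dots,mL$ from each of these $k$ sources. The corresponding balls are disjoint, so $\#\mathcal I\geqslant kmL$. Consequently,

$$\#\big(\mathcal P(\mathcal I)\setminus\mathcal P(\mathcal A)\big)\geqslant\tfrac{m+1}{m}\#\mathcal I-kL\geqslant\#\mathcal I .$$

The row of $\dot M\Xi+M\dot\Xi=0$ for this color reads $\sum_{r\in\mathcal A}\dot\Xi(r,:)=\boldsymbol g^\top\Xi$ for some $\boldsymbol g$. By the claim, $\boldsymbol g$ is supported in $\mathcal A$. The sets $\mathcal P_r$ with $r\in\mathcal A$ are disjoint, so $\dot\Xi(r,:)=g_r\Xi(r,:)$. Thus $\dot\Xi=-D\Xi$ with $D$ diagonal, and $\dot M=MD$. ∎

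## Appendix B. Illustrative examples.

EXAMPLE B.1 (five sensors are needed). The complete bipartite graph on $3+3$ vertices has $R=6$, $N=9$, and $\Lambda=18$. It satisfies (H) by Example 3.2. Rigidity requires $6(K-1)+18\leqslant9K$, so it fails for $K\leqslant3$.

For $K=4$, Proposition 2.12 gives $\dim V=36$. A generic $4\times9$ matrix therefore has a factorization with this pattern. The same holds for every column permutation of the pattern. Only 72 of the $9!$ permutations preserve the family of row supports, and the others give nonequivalent factorizations. So the pattern is not separable with four sensors.

EXAMPLE B.2 (the bound in Theorem 2.7(b) has the right order). Fix $m\geqslant3$, $d\geqslant2$, and $L\geqslant4$. Each source below is created together with $L$ new poles, called its *own* poles. Some sources are *hubs*, and their own poles are not shared.

For a set $\mathcal J$ of $(m-1)^k$ hubs, define a *wire of level $k$ for $\mathcal J$* between two poles $a$ and $b$ as follows.

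- For $k=1$, create one source. Give it the poles $a$ and $b$, and share all its own poles with every hub in $\mathcal J$.
- For $k>1$, create two sources. Give $a$ to one and $b$ to the other. Split $\mathcal J$ into equal parts $\mathcal J_1,\dots,\mathcal J_{m-1}$. For each $i$, take a tree whose leaves are the $2L$ own poles of the two sources and whose inner nodes are new poles of degree three. Along each of its $4L-3$ edges, insert a wire of level $k-1$ for $\mathcal J_i$.

The sources created directly in a wire are its *ends*, and they inherit its level. The pattern consists of two poles $a,b$ joined by $m$ wires of level $d-1$, for disjoint sets of hubs.

Every pole lies in at most $m$ sources. Hubs have $L+L(4L-3)^{d-2}$ poles, and other sources have $L+1$ or $L+2$. Thus $2L_{\max}\leqslant\lfloor L_{\min}/m\rfloor^d$ for large $L$.

For a hub $j$, let $\mathcal I_j$ consist of the ends of all wires whose hub set contains $j$. There is a tree on the vertex set $\mathcal P(\mathcal I_j)\setminus\mathcal P_j$ with one edge for each $v\in\mathcal I_j$, joining two poles of $v$. This follows by induction on the level. A wire of level one gives a single edge. At a higher level, take the tree for the part $\mathcal J_i$ containing $j$, replace its edges by the trees of their wires, and attach the two outer poles through the two ends. In particular,

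$$\#\big(\mathcal P(\mathcal I_j)\setminus\mathcal P_j\big)=\#\mathcal I_j+1.\tag{B.1}$$

To verify (H) for a source $j$, it suffices to assign to every $v\neq j$ a pair in $\mathcal P_v\setminus\mathcal P_j$ so that the pairs form a forest. If $j$ is a hub, use the tree above for $\mathcal I_j$, and two own poles for every other source. If $j$ is not a hub, it contains at most two poles besides its own. Every other source can then use two of its own poles.

By (B.1), for each hub $j$ there is a nonzero $\boldsymbol g_j$ supported in $\mathcal I_j$ such that $\boldsymbol g_j^\top\Xi$ is supported in $\mathcal P_j\cup\{a,b\}$. The matrix $\boldsymbol m_j\boldsymbol g_j^\top$ satisfies (2.2) at all poles other than $a$ and $b$.

The vector $\boldsymbol g_j$ is nonzero at some source of level one. Otherwise, $\boldsymbol g_j^\top\Xi$ would be nonzero at an own pole of a lowest-level source in its support, and that pole lies outside $\mathcal P_j\cup\{a,b\}$. A source of level one belongs to $\mathcal I_j$ for only $m-1$ hubs. For $K\geqslant m$ and generic $M$, it follows that the $m(m-1)^{d-1}$ matrices $\boldsymbol m_j\boldsymbol g_j^\top$ are independent modulo trivial solutions.

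The poles $a$ and $b$ impose at most $2(K-m)$ further linear conditions. By Lemma 2.6(1), separability therefore requires

$$K\geqslant m+\tfrac12m(m-1)^{d-1}>\tfrac12(m-1)^d .$$

Since $d$ is arbitrary, for $m\geqslant3$ no lower bound on $L_{\min}$ alone can bound the number of sensors.

EXAMPLE B.3 (the condition $L>m$ cannot be relaxed to $L\geqslant m$). Let $m\geqslant3$ and $\mathcal D=\{0,1,\dots,m-2,m\}$. Put $\mathcal P_r=r+\mathcal D$ for $r\in[R]$. Then $N=R+m$, all $L_r=m$, and every pole lies in at most $m$ sources.

Two finite sets of integers, each with at least two elements, satisfy $\#(\mathcal I+\mathcal D)\geqslant\#\mathcal I+\#\mathcal D$ unless both are arithmetic progressions with the same difference [17]. Since $\mathcal D$ is not a progression, (H) holds. However, rigidity requires $(K-1)R+mR\leqslant K(R+m)$. This pattern therefore needs at least $(1-1/m)R$ sensors.
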